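\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\pf}{\noindent\textbf{Proof}. }
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{Sharp Riccati bounds for the robust Kalman--Bucy\\ filtering problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We study minimax mean square filtering for a linear system whose signal has an unknown adapted drift bounded by $\mu$. The initial state is known, the coefficients are continuous and the noises are nondegenerate. For a scalar signal, the minimax risk over all nonlinear filters lies between the solutions of one explicit Riccati equation at the ambiguity levels $\mu/\pi$ and $\mu$. Both constants are best possible over time-varying systems, and a Kalman--Bucy filter with a modified gain guarantees the upper bound. In each fixed dimension $n\ge2$, the corresponding lower bound fails with every constant $\lambda$ in place of $\pi$. For the terminal error it holds up to a relative defect $\exp(-(\frac12+o(1))\lambda^2)$ as $\lambda\to\infty$, uniformly in the system and the horizon, and this exponent is sharp. A uniform bound with a Gaussian-small defect is also proved for time-integrated errors.

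\medskip
\textbf{Key words}. Kalman--Bucy filter, drift ambiguity, minimax risk, Riccati equation, Fisher information, van Trees inequality

\section{Introduction}

The Kalman--Bucy filter \cite{KB} reduces mean square estimation in a linear Gaussian system to a Riccati equation, whose solution gives both the optimal gain and the optimal error. This paper asks to what extent a Riccati equation still does so when the drift of the signal is ambiguous.

Let the signal $x_t\in\mathbb R^n$ and the observation $m_t$ satisfy
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
dx_t=(F_tx_t+f_t+\theta_t)dt+dw_t,\\
dm_t=(G_tx_t+g_t)dt+dv_t,\qquad m_0=0.
\end{array}\right.
\end{equation}
Here $x_0$ is known, $w$ and $v$ are independent Brownian motions with positive definite covariance rates $Q_t$ and $R_t$, and the coefficients are continuous. In the k-ignorance model of Chen and Epstein \cite{CE}, $\theta$ is an arbitrary adapted process with $|\theta_t^i|\le\mu_i$. It may therefore react to the hidden signal and to the observations. Ji, Kong and Sun \cite{JKS} posed the problem
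\begin{equation}\label{prob}
V(\mu)=\inf_\zeta\sup_\theta E\|x_T-\zeta(m)\|^2 .
\end{equation}
They proved that a worst-case measure exists and sought to recover a Kalman--Bucy filter under it. Their error equation contains the unknown covariance between the signal and the worst-case drift, so it does not determine $V(\mu)$. Their derivation also treats the conditional law as Gaussian, which is not justified for a general adapted drift. We do not use that step.

The problem was extended to convex operators in \cite{JKSZ}. Zhang and Xiong \cite{ZX} characterized the optimal filter for a nonlinear model with integrated loss through a forward--backward system. These works do not evaluate the minimax risk. A different approach to parameter uncertainty is taken in \cite{AC}. Worst-case designs within linear filters are studied in \cite{Noack}. Linear solutions are also known for disturbances of bounded power \cite{DZGB,Lee} and for certain Wasserstein balls \cite{AHK}. For a deterministic parameter in a convex set, Donoho \cite{Donoho} showed that affine estimators of a linear functional are minimax within a factor $1.25$; see \cite{JN} for vector losses. A fixed factor, however, gives no lower bound on the cost of ambiguity when that cost is a small part of the risk.

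Our results compare levels of ambiguity instead. Put $S=G^\top R^{-1}G$. For $n=1$, let $P^\mu$ solve
\begin{equation}\label{ric1}
\dot P=2FP+2\mu\sqrt P+Q-SP^2,\qquad P_0=0 .
\end{equation}
We prove in Theorem \ref{scalar} that, for every scalar system and every horizon,
\begin{equation}\label{main1}
P_T^{\mu/\pi}\le V(\mu)\le P_T^{\mu}.
\end{equation}
Neither $1/\pi$ nor $1$ can be improved over time-varying systems. The upper bound is guaranteed by the Kalman--Bucy filter with gain $P^\mu G^\top R^{-1}$. Thus no filter, however nonlinear, can guarantee under ambiguity $\pi\mu$ a smaller error than this filter guarantees under ambiguity $\mu$.

For general $n$, the role of $P_T^\mu$ is played by the value $W(\mu)$ of a deterministic Riccati problem. It is again guaranteed by a Kalman--Bucy filter with a modified gain. Theorem \ref{general} gives
\begin{equation}\label{main2}
\frac{W(\mu/\lambda)}{1+10^3\lambda^8e^{-(\lambda-\sqrt n)^2/2}}\le V(\mu)\le W(\mu),\qquad\lambda\ge\sqrt n+2 .
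\end{equation}
If only $k$ linear functionals of $x_T$ are estimated, $n$ is replaced by $k$. The same theorem has a version for time-integrated losses, with constants that depend only on $n$ and $\lambda$. Theorem \ref{sharp} shows that, over time-varying systems with $n\ge2$, the defect in \eqref{main2} cannot be removed for any $\lambda$, and that its exponent $\lambda^2/2$ and the threshold $\sqrt n$ are asymptotically sharp. Finally, Corollary \ref{excess} determines the cost of ambiguity $V(\mu)-V(0)$ within a factor $\pi^2$ for $n=1$. In general the factor depends only on the dimension and, logarithmically, on the relative size of the Riccati bound for that cost. We do not compute $V(\mu)$ exactly, and the numerical factors for $n\ge2$ are not optimized.

The upper bound comes from relaxing the constraint to second moments, as in Pinsker's theorem \cite{Pinsker} and the bounded-power theory. The main work is the lower bound. The worst drift of the relaxed problem is Gaussian, hence unbounded. Truncating it is not harmless, since a nonlinear drift can transmit the hidden state to a precise sensor. For $n=1$ we instead couple the drift monotonically to the current posterior, using the $\cos^2$ law of Bickel and Levit \cite{Bickel,Levit}. For general $n$ we keep the drift linear in a hidden vector, and recentre that vector by random labels which carry very little information. Both arguments end in Bayesian Cram\'er--Rao bounds, in the tradition of \cite{BZ,GL}.

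Section 2 formulates the problem and its Riccati counterpart. Section 3 contains the results and their proofs. Section 4 collects the classical facts that we use.

\section{Problem formulation}

Let $F,G,f,g,Q,R$ be continuous on $[0,T]$, with $Q$ and $R$ positive definite. After subtracting a deterministic trajectory we may assume that $x_0=0$ and $f=g=0$. Inequalities between symmetric matrices are in the sense of quadratic forms, and $\|u\|_\Sigma^2=u^\top\Sigma u$. We write $N_d$ for a standard normal vector in $\mathbb R^d$.

A \emph{model} is a filtered probability space carrying $w$, $v$, a progressively measurable $\theta$, and the solution of \eqref{sys}. For a vector $\mu$ with nonnegative entries, let $\mathcal P(\mu)$ be the class of models with $|\theta^i_t|\le\mu_i$ for all $i$. Let $\mathcal Q(\mu)\supset\mathcal P(\mu)$ be the class with $E|\theta^i_t|^2\le\mu_i^2$ for all $i$ and almost all $t$.

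Fix a continuous matrix function $H_t$ and a finite measure $\nu$ on $(0,T]$. A \emph{filter} is a measurable nonanticipating functional $\zeta_t(m)$. Put $\mathcal Z_t=\sigma(m_s:s\le t)$, and define the risk in a model $\mathbb M$ and the minimax risk by
\[
\mathcal R(\zeta,\mathbb M)=E\int\|H_tx_t-\zeta_t\|^2\nu(dt),\qquad
V(\mu)=\inf_\zeta\sup_{\mathbb M\in\mathcal P(\mu)}\mathcal R(\zeta,\mathbb M).
\]
The loss is \emph{terminal of rank $k$} if $\nu=\delta_T$ and $H_T$ consists of $k$ linearly independent rows. Problem \eqref{prob} is the case $H_T=I$.

\begin{remark}\rm
Allowing auxiliary randomness in a model does not enlarge the set of laws of $(x,m)$. Indeed, replace $\theta$ by its optional projection $\bar\theta$ on the filtration of $(x,m)$, which obeys the same bounds. By the innovation and Girsanov theorems \cite{LS}, the law of $(x,m)$ has density $\exp(\int\bar\theta^\top Q^{-1}dw-\frac12\int\bar\theta^\top Q^{-1}\bar\theta\,dt)$ with respect to its law for $\theta=0$. These are the k-ignorance measures of \cite{CE,JKS}, written for a general $Q$. Since $x$ has uniformly bounded fourth moments over $\mathcal P(\mu)$, restricting to bounded filters does not change $V(\mu)$ either.
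\end{remark}

Call a pair $(P,C)$ of $n\times n$ matrix functions \emph{$\mu$-admissible} if $C$ is measurable, $P\ge0$ is absolutely continuous, $P_0=0$, and almost everywhere
\begin{equation}\label{ric}
\dot P=FP+PF^\top+C+C^\top+Q-PSP,\qquad C^i(C^i)^\top\le\mu_i^2P\quad(1\le i\le n),
\end{equation}
where $C^i$ is the $i$th column of $C$. The matrix $C$ stands for the covariance between the filtering error and the drift, and the constraint is the Cauchy--Schwarz inequality. Define
\[
W(\mu)=\sup\Big\{\int\tr(H_tP_tH_t^\top)\,\nu(dt):\ (P,C)\text{ is $\mu$-admissible}\Big\}.
\]

\section{Main results}

\subsection{The upper bound}

\begin{lemma}\label{adm}
Admissible pairs are uniformly bounded and satisfy $P_t\ge ctI$ for some $c>0$. The supremum $W(\mu)$ is attained. If $n=1$, then \eqref{ric1} has a unique nonnegative solution $P^\mu$, and $(P^\mu,\mu\sqrt{P^\mu})$ is a maximizer for every loss.
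\end{lemma}

\pf The constraint gives $\|C\|\le\|\mu\|(\tr P)^{1/2}$. By Gronwall's inequality, $P$, $C$ and $\dot P$ are uniformly bounded. Choose $q>0$ with $Q\ge qI$. For a unit vector $u$,
\[
2|u^\top Cu|\le2\|\mu\|(u^\top Pu)^{1/2}\le q/2+2\|\mu\|^2u^\top Pu/q .
\]
Hence $\dot P\ge AP+PA^\top+\frac q2I$ with $A=F-\frac12PS-\|\mu\|^2I/q$ bounded, and so $P_t\ge ctI$. Along a subsequence of a maximizing sequence, $P$ converges uniformly and $C$ converges weakly in $L^2$. The equation passes to the limit. So does the constraint, because it is convex in $(P,C)$.

For $n=1$, Peano's theorem and the same bounds give a global nonnegative solution of \eqref{ric1}, and every admissible $P$ is a subsolution. For two values $P,P'\ge ct$ we have $|\sqrt P-\sqrt{P'}|\le(ct)^{-1/2}|P-P'|$. Since $t^{-1/2}$ is integrable, Gronwall's inequality yields comparison and uniqueness. \qed

For an admissible pair put
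\[
K=C^\top P^{-1},\qquad L=PG^\top R^{-1},\qquad\bar F=F+K-PS .
\]
By Lemma \ref{adm}, $K_t=O(t^{-1/2})$, so $\bar F$ has a transition matrix $\Xi(t,s)$ on $[0,T]$. Equation \eqref{ric} becomes
\begin{equation}\label{lyap}
\dot P=\bar FP+P\bar F^\top+Q+PSP .
\end{equation}
Consequently the Gaussian process
\begin{equation}\label{err}
de=\bar Fe\,dt+dw-L\,dv,\qquad e_0=0,
\end{equation}
has covariance $P_t$.

\begin{theorem}\label{upper}
Let $(P,C)$ be a maximizer for $W(\mu)$, and let
\begin{equation}\label{filter}
d\hat x_t=F_t\hat x_tdt+P_tG_t^\top R_t^{-1}(dm_t-G_t\hat x_tdt),\qquad\hat x_0=0 .
\end{equation}
Then the filter $H\hat x$ is minimax over $\mathcal Q(\mu)$, with minimax risk $W(\mu)$. In particular,
\[
V(\mu)\le\sup_{\mathbb M\in\mathcal P(\mu)}\mathcal R(H\hat x,\mathbb M)\le W(\mu).
\]
\end{theorem}

\pf \emph{A Gaussian model.} Let $\mathbb M^*$ be the model with $\theta=Ke$, where $e$ solves \eqref{err}. Then $E|\theta^i|^2=(C^i)^\top P^{-1}C^i\le\mu_i^2$, so $\mathbb M^*\in\mathcal Q(\mu)$. Moreover $x-e$ solves \eqref{filter}, so $e=x-\hat x$. Put $n_t=\int_0^tGe\,ds+v_t$. Then
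\[
\frac d{dt}E[e_tn_t^\top]=\bar FE[e_tn_t^\top]+PG^\top-LR=\bar FE[e_tn_t^\top].
\]
Thus $E[e_tn_t^\top]=0$, and $E[e_tn_s^\top]=\Xi(t,s)E[e_sn_s^\top]=0$ for $s\le t$. The process $m$ is a causal linear function of $(n_s)$. Hence $\hat x_t=E[x_t|\mathcal Z_t]$, and the smallest risk in $\mathbb M^*$ is $W(\mu)$.

\emph{A linear reply to each model.} Given a model in $\mathcal Q(\mu)$, solve
\[
de'=((F-P'S)e'+\theta)dt+dw-P'G^\top R^{-1}dv,\qquad P'_t=E[e'_te_t'^\top],\qquad e'_0=0 .
\]
A local solution exists by contraction in $L^2$. By It\^o's formula and the Cauchy--Schwarz inequality, $(P',E[e'\theta^\top])$ satisfies \eqref{ric}. The bounds of Lemma \ref{adm} make the solution global. Since $e'$ is the error of \eqref{filter} with $P'$ in place of $P$, some linear filter has risk at most $W(\mu)$ in this model.

\emph{One filter for all models.} Consider the filters $\int_0^t\Gamma(t,s)dm_s$ with $\Gamma\in L^2(\nu(dt)ds)$. In each model the risk is convex and continuous in $\Gamma$, and for $\theta=0$ it is coercive. Suppose that, for some $\varepsilon>0$, no $\Gamma$ has risk at most $W(\mu)+\varepsilon$ in each of finitely many models of $\mathcal Q(\mu)$. Separation of convex sets gives a mixture of these models in which every $\Gamma$ has risk at least $W(\mu)+\varepsilon$. The mixture belongs to $\mathcal Q(\mu)$, which contradicts the preceding step. By weak compactness, a single $\Gamma$ therefore has risk at most $W(\mu)$ throughout $\mathcal Q(\mu)$.

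This filter is optimal in $\mathbb M^*$, so it equals $H\hat x$ almost everywhere there. In $\mathbb M^*$ the law of $m$ is Gaussian and absolutely continuous with respect to that of $v$, hence equivalent to it. The two filters therefore have the same kernel. \qed

\subsection{Scalar signals}

Write $\mathcal J(X)=\mathcal J(p)=\int p'^2/p$ for the Fisher information of a real random variable $X$ with density $p$. Two variables are \emph{comonotone} if they are increasing functions of one variable. The first assertion of the next lemma is known; see \cite{ZM} and its references. Convexity of gradient functionals along monotone transport is studied in \cite{CS}.

\begin{lemma}\label{como}
Let $X$ and $Y$ be comonotone, with log-concave densities and finite Fisher information. Then $X+Y$ has a log-concave density, and
\[
\mathcal J(X+Y)^{-1/2}\ge\mathcal J(X)^{-1/2}+\mathcal J(Y)^{-1/2}.
\]
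\end{lemma}

\pf Let $\phi_X$ be the density of $X$ composed with its quantile function. By Theorem \ref{A1}, $\phi_X$ is concave. Also $\phi_X\in H^1_0(0,1)$ and $\mathcal J(X)=\|\phi_X'\|_2^2$. The quantile function has derivative $1/\phi_X$, and quantile functions of comonotone variables add. Therefore
\[
\phi:=\phi_{X+Y}=\frac{\phi_X\phi_Y}{\phi_X+\phi_Y}=\min_{0\le s\le1}\psi_s,\qquad\psi_s=s^2\phi_X+(1-s)^2\phi_Y .
\]
So $\phi$ is concave, and $X+Y$ is log-concave. The function $\phi$ vanishes at the endpoints and $|\phi'|\le|\phi_X'|+|\phi_Y'|$, so $\phi\in H_0^1$. Since $-\phi''\ge0$ and $\psi_s-\phi\ge0$, we have $\int\phi'(\psi_s-\phi)'\ge0$. Hence
\[
\|\phi'\|_2\le\|\psi_s'\|_2\le s^2\mathcal J(X)^{1/2}+(1-s)^2\mathcal J(Y)^{1/2}.
\]
Minimize over $s$. \qed

\begin{theorem}\label{scalar}
Let $n=1$. For every system and every loss,
\[
W(\mu/\pi)\le V(\mu)\le W(\mu).
\]
In particular \eqref{main1} holds. Over time-varying systems, \eqref{main1} fails if $\mu/\pi$ is replaced by $c\mu$ with $c>1/\pi$, or if the level $\mu$ on the right is replaced by $c\mu$ with $c<1$.
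\end{theorem}

\pf The upper bound is Theorem \ref{upper}. For the lower bound assume $\mu>0$. Let $h=T/N$, $t_j=jh$ and $\Phi(t,s)=\exp\int_s^tF$. With integrals over $[t_j,t_{j+1}]$, put
\[
a_j=\Phi(t_{j+1},t_j),\quad b_j=\mu\int\Phi(t_{j+1},s)ds,\quad q_j=\int\Phi(t_{j+1},s)^2Q_sds,\quad s_j=\int S_sds .
\]

\emph{Step 1: an auxiliary system.} On $(t_j,t_{j+1}]$ replace the observation equation by $dm_t=G_tx_{t_{j+1}}dt+dv_t$. The drift will be constant on this interval and determined at time $t_j$, so the system can be constructed one interval at a time. Take $\theta=0$ on the first interval. For $j\ge1$ let $p_j$ be the conditional density of $x_{t_j}$ given $\mathcal Z_{t_j}$. Given $\mathcal Z_{t_j}$, let $U_j$ be the increasing function of $x_{t_j}$ that has the conditional density
\[
\cos^2(\pi u/2),\qquad|u|\le1 .
\]
This density is log-concave and has Fisher information $\pi^2$. Set $\theta=\mu U_j$ on $(t_j,t_{j+1}]$. Then
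\[
x_{t_{j+1}}=a_jx_{t_j}+b_jU_j+\text{an independent }N(0,q_j)\text{ variable}.
\]

The density $p_1$ is Gaussian. Suppose that $p_j$ is log-concave with finite Fisher information, and let $p^-$ be the density of $x_{t_{j+1}}$ given $\mathcal Z_{t_j}$. By Lemma \ref{como} and Theorem \ref{A1}, $p^-$ is log-concave and
\[
\mathcal J(p^-)\le\omega_j(\mathcal J(p_j)),\qquad\omega_j(y)=\big((a_jy^{-1/2}+b_j/\pi)^2+q_j\big)^{-1}.
\]
By Bayes' formula, $p_{j+1}(x)$ is proportional to $p^-(x)\exp(\eta x-s_jx^2/2)$, where $\eta=\int G^\top R^{-1}dm$ over the interval. So $p_{j+1}$ is log-concave. The variable $\eta-s_jx_{t_{j+1}}$ is $N(0,s_j)$ and independent of $(x_{t_{j+1}},\mathcal Z_{t_j})$. Therefore
\[
E[\mathcal J(p_{j+1})|\mathcal Z_{t_j}]=\mathcal J(p^-)+s_j .
\]
The function $\omega_j$ is increasing and concave, being the composition of $y\mapsto y/(a_j+b_j\sqrt y/\pi)^2$ with $y\mapsto y/(1+q_jy)$. Jensen's inequality gives $E\mathcal J(p_j)\le1/\Pi_j$, where
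\[
\Pi_1^{-1}=q_0^{-1}+s_0,\qquad\Pi_{j+1}^{-1}=\big((a_j\sqrt{\Pi_j}+b_j/\pi)^2+q_j\big)^{-1}+s_j .
\]
The Cram\'er--Rao inequality and Jensen's inequality now show that
\begin{equation}\label{aux}
E\operatorname{Var}(x_{t_j}|\mathcal Z_{t_j})\ge\Pi_j .
\end{equation}

Put $\Pi_0=0$. We have $\Pi_{j+1}\le\Pi_j+O(h)(1+\Pi_j)$, so the $\Pi_j$ are bounded uniformly in $h$. Uniformly in $j$,
\[
\Pi_{j+1}-\Pi_j=h\big(2F_{t_j}\Pi_j+2(\mu/\pi)\sqrt{\Pi_j}+Q_{t_j}-S_{t_j}\Pi_j^2\big)+o(h).
\]
By the Arzel\`a--Ascoli theorem and Lemma \ref{adm}, $\max_j|\Pi_j-P_{t_j}^{\mu/\pi}|\to0$.

\emph{Step 2: the true system.} Use the same functionals of $(x_{t_j},m|_{[0,t_j]})$ as the drift in \eqref{sys}. This defines a model in $\mathcal P(\mu)$. In both systems the drift is bounded, so $Ex_t^4=O(1)$ and $E(x_t-x_s)^2=O(|t-s|)$, uniformly in $h$.

Given the past at time $t_j$, the next piece of the signal has the same law in both systems. Given that piece as well, the observations differ by a Cameron--Martin shift. By the chain rule, the relative entropy of the auxiliary law of $(x,m)$ with respect to the true law is
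\[
\frac12\sum_jE\int_{t_j}^{t_{j+1}}S_t(x_t-x_{t_{j+1}})^2dt=O(h).
\]
Their total variation distance is thus $O(\sqrt h)$. If $x_{t_j}$ is truncated at $\pm A$, the two minimum mean square errors differ by $O(A^2\sqrt h)$. The root of a minimum mean square error is $1$-Lipschitz in the estimated variable in $L^2$, so the fourth moment bound removes the truncation. Hence \eqref{aux} holds in the true model up to a uniform $o(1)$.

For $t\in(t_{j-1},t_j]$ we have $\mathcal Z_t\subset\mathcal Z_{t_j}$ and $E(x_t-x_{t_j})^2=O(h)$. It follows that $E\operatorname{Var}(x_t|\mathcal Z_t)\ge P_t^{\mu/\pi}-o(1)$ uniformly in $t$. This proves $V(\mu)\ge W(\mu/\pi)$.

\emph{Step 3: the constants.} Take $T=1$, $F=0$, $R=1$ and $Q=\varepsilon$. If $G=0$, the drifts $\pm\mu$ give $V(\mu)\ge\mu^2$, whereas $P_1^{c\mu}\le(c\mu+\sqrt\varepsilon)^2$. So the upper constant is sharp.

Now let $G$ be supported in $[1-\varepsilon,1]$ with $\int G^2=1$. Put $\vartheta=\int_0^{1-\varepsilon}\theta\,dt\in[-\mu,\mu]$. Up to errors $O(\sqrt\varepsilon)$ in $L^2$, uniformly over $\mathcal P(\mu)$, we have $x_1=\vartheta$ and $\int G\,dm=\vartheta+\int G\,dv$. The last integral is standard normal and independent of $\vartheta$. Applying the Lipschitz estimator of Theorem \ref{A2} gives
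\[
\limsup_{\varepsilon\to0}V(\mu)\le1-\pi^2\mu^{-2}+o(\mu^{-2})\qquad(\mu\to\infty).
\]
On the other hand, $P=P^{c\mu}$ satisfies $(\sqrt P)'\ge c\mu$ before time $1-\varepsilon$, and $(1/P)'\le G^2$ afterwards. Thus $\liminf_{\varepsilon\to0}P_1^{c\mu}\ge1-(c\mu)^{-2}$. The bound $P_1^{c\mu}\le V(\mu)$ for all these systems forces $c\le1/\pi$. \qed

\subsection{Signals of any dimension}

Fix a $\mu$-admissible pair $(P,C)$ and a $k\times n$ matrix $H^0$ of rank $k$. With $e$ as in \eqref{err}, put
\[
\Psi_t=H^0\Xi(T,t),\qquad J_t=\Psi_tP_t\Psi_t^\top,\qquad Y_t=P_t\Psi_t^\top,\qquad\beta_t=C_t^\top\Psi_t^\top .
\]
The process $\Psi_te_t=\int_0^t\Psi(dw-L\,dv)$ is a Gaussian martingale with covariance $J_t$, and $J_t>0$ for $t>0$. From \eqref{lyap} and the constraint in \eqref{ric},
\begin{equation}\label{Y}
\dot Y=FY+\beta+Q\Psi^\top,\qquad|(\beta_tu)_i|\le\mu_i\|u\|_{J_t}\quad(u\in\mathbb R^k).
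\end{equation}
Fix $\varepsilon>0$. Let $M_0\sim N(0,\varepsilon J_T)$ be independent of $(w,v)$ and available at time $0$. The martingale
\[
M_t=M_0+\Psi_te_t\qquad\text{has covariance}\qquad\Sigma_t=J_t+\varepsilon J_T .
\]
A \emph{cut of dimension $d$} is a deterministic pair $(\tau,A)$, where $\tau\in[0,T]$ and $A$ is a $d\times k$ matrix with $A\Sigma_\tau^{-1}A^\top=I$. The next lemma turns a family of cuts into a bounded drift.

\begin{lemma}\label{cuts}
Let $r\ge2$ and $d\le r^2$, and let $(\tau_j,A_j)$ be finitely many cuts of dimension $d$. Suppose that there are bounded measurable $k\times d$ matrix functions $B_j(t)$, vanishing for $t<\tau_j$, such that for all $t$
\begin{equation}\label{cover}
\sum_jB_j(t)A_j=I,\qquad\Big\|\sum_jB_j(t)y_j\Big\|_{\Sigma_t}\le\lambda\quad\text{whenever all }\|y_j\|\le r .
\end{equation}
Then there is a model in $\mathcal P(\lambda\mu)$ in which, for all $t$,
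\[
E\Cov(x_t|\mathcal Z_t)\ge Y_t\mathcal I_t^{-1}Y_t^\top,\qquad\mathcal I_t=\Sigma_t+\iota\sum_{\tau_j\le t}A_j^\top A_j,
\]
where $0\le\iota\le11r^2\,\mathbb P(\|N_d\|>r-1/r)$.
\end{lemma}

\pf \emph{Labels.} We first define a random label $\ell\in\mathbb R^d$ for a point $z\in\mathbb R^d$. Let
\[
\chi(z)=\frac\pi2\min\{1,\ r(\|z\|-r+1/r)_+\},
\]
and let $\varphi(y)$ be the multiple of $(r^2-\|y\|^2)_+$ with unit $L^2$ norm. With probability $\cos^2\chi(z)$ put $\ell=0$. Otherwise draw $\ell$ from the density $\varphi(z-\ell)^2$. In both cases $\|z-\ell\|\le r$.

Let $\kappa(\ell|z)$ be the density of this kernel with respect to $\delta_0$ plus Lebesgue measure. Its square root is bounded and Lipschitz in $z$. Since $\int\varphi\nabla\varphi=0$ and $\int\|\nabla\varphi\|^2=d(d+4)/(2r^2)$, the trace of its Fisher information at $z$ is
\[
4\|\nabla\chi\|^2+\frac{2d(d+4)}{r^2}\sin^2\chi\le\Big(\pi^2r^2+\frac{2d(d+4)}{r^2}\Big)1_{\{\|z\|>r-1/r\}} .
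\]
This is the computation behind the IMS localization formula \cite{CFKS}. By rotational invariance, the Fisher information matrix averaged over $z\sim N(0,I)$ is $\iota I$. As $d\le r^2$ and $r\ge2$, the number $\iota$ satisfies the stated bound.

\emph{The model.} The vector $z_j=A_j\Sigma_{\tau_j}^{-1}M_{\tau_j}$ is standard normal and known at time $\tau_j$. At that time draw its label $\ell_j$, using fresh independent randomness. Set
\[
\xi_t=\sum_jB_j(t)(z_j-\ell_j),\qquad\theta_t=\beta_t\xi_t .
\]
This drift is adapted. By \eqref{Y}, \eqref{cover} and $J_t\le\Sigma_t$, it satisfies $|\theta^i_t|\le\lambda\mu_i$.

\emph{Reduction to a finite-dimensional problem.} Fix $t$ and put $U=\Sigma_t^{-1}M_t\sim N(0,\Sigma_t^{-1})$. Computing covariances with $M_t$ shows that the Gaussian processes
\[
M_s^\perp=M_s-\Sigma_sU,\quad w_s^\perp=w_s-\Big(\int_0^sQ\Psi^\top\Big)U,\quad v_s^\perp=v_s+\Big(\int_0^sGY\Big)U,\qquad s\le t,
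\]
are jointly independent of $U$. Let $\mathcal G$ be generated by these processes and by the labels with $\tau_j\le t$. For these $j$ we have $z_j=z_j^\perp+A_jU$, where $z_j^\perp=A_j\Sigma_{\tau_j}^{-1}M_{\tau_j}^\perp$. By \eqref{cover}, $\xi_s-U$ is $\mathcal G$-measurable for $s\le t$. By \eqref{Y},
\begin{align*}
d(x_s-Y_sU)&=\big(F_s(x_s-Y_sU)+\beta_s(\xi_s-U)\big)ds+dw_s^\perp,\\
dm_s&=G_s(x_s-Y_sU)ds+dv_s^\perp .
\end{align*}
Therefore $x_t-Y_tU$ is $\mathcal G$-measurable and $\mathcal Z_t\subset\mathcal G$. It follows that
\[
E\Cov(x_t|\mathcal Z_t)\ge Y_t\,E\Cov(U|\mathcal G)\,Y_t^\top .
\]

Given $\mathcal G$, the density of $U$ is proportional to $e^{-u^\top\Sigma_tu/2}\prod_{\tau_j\le t}\kappa(\ell_j|z_j^\perp+A_ju)$. Its score at $U$ is
\[
\sigma=-\Sigma_tU+\sum_{\tau_j\le t}A_j^\top\nabla_z\log\kappa(\ell_j|z_j).
\]
Given the Gaussian variables, the terms of the sum are independent and centred. Hence $E[\sigma\sigma^\top]=\mathcal I_t$. Integration by parts gives $E[(U-E[U|\mathcal G])\sigma^\top]=-I$. The matrix Cauchy--Schwarz inequality now gives $E\Cov(U|\mathcal G)\ge\mathcal I_t^{-1}$. \qed

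\begin{theorem}\label{general}
The following bounds hold for every system, every horizon and every $\mu$.

(a) For a terminal loss of rank $k$ and $\lambda\ge\sqrt k+2$,
\[
W(\mu)\le\big(1+10^3\lambda^8e^{-(\lambda-\sqrt k)^2/2}\big)V(\lambda\mu).
\]

(b) For an arbitrary loss $(H,\nu)$ and $s\ge3$,
\[
W(\mu)\le\big(1+10^3n^2s^6e^{-s^2/2}\big)V(s\sqrt n\,\mu).
\]
\end{theorem}

\pf Let $(P,C)$ be a maximizer for $W(\mu)$.

(a) Take $H^0=H_T$. Then $H_TY_T=J_T$ and $W(\mu)=\tr J_T$. Put
\[
s=\lambda-\sqrt k,\qquad\varepsilon=e^{-s^2/2},\qquad r=\lambda-1/\lambda,\qquad\gamma=\lambda^2/r^2 .
\]
Let $\tau_0=0$, and let $\tau_{j+1}$ be the first time at which the largest eigenvalue of $\Sigma_{\tau_j}^{-1}\Sigma_t$ reaches $\gamma$, as long as there is such a time in $[0,T]$. Use the $k$-dimensional cuts $(\tau_j,\Sigma_{\tau_j}^{1/2})$. Let $B_j(t)=\Sigma_{\tau_j}^{-1/2}$ if $\tau_j$ is the last cut time in $[0,t]$, and $B_j(t)=0$ otherwise. Then \eqref{cover} holds.

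Between consecutive cuts, $\det\Sigma$ is multiplied by at least $\gamma$, and $\log\gamma\ge2/\lambda^2$. So the number $N$ of cuts satisfies
\[
N\le1+\frac{k\log(1+1/\varepsilon)}{\log\gamma}\le k\lambda^4\le\lambda^6 .
\]
Since $r-1/r\ge\lambda-3/\lambda$, Theorem \ref{A3} gives
\[
\iota\le11\lambda^2e^{-(s-3/\lambda)^2/2}\le11e^3\lambda^2e^{-s^2/2}.
\]
Finally, $\mathcal I_T\le(1+N\iota)(1+\varepsilon)J_T$. By Lemma \ref{cuts},
\[
V(\lambda\mu)\ge\tr(J_T\mathcal I_T^{-1}J_T)\ge\frac{W(\mu)}{1+\varepsilon+2N\iota},
\]
which proves (a).

(b) The total number of cuts can no longer be bounded, because the estimate is needed at all times. We use one-dimensional cuts whose correlations decay geometrically. Take $H^0=I$, so that $k=n$ and $Y_tJ_t^{-1}Y_t^\top=P_t$. Let $\varepsilon>0$ be arbitrary.

Let $\delta_i(t)$ be the variance of the residual of $M_t^i$ after linear regression on $M_t^1,\dots,M_t^{i-1}$. Let $z_i(t)$ be this residual divided by $\sqrt{\delta_i(t)}$, and put $a_i(t)=E[M_tz_i(t)]$. Then
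\[
z_i(t)=a_i(t)^\top\Sigma_t^{-1}M_t,\qquad\Sigma_t=\sum_ia_i(t)a_i(t)^\top .
\]
The function $\delta_i$ is positive, continuous and nondecreasing. For $\tau\le t$, the martingale property gives
\begin{equation}\label{ou}
a_i(\tau)=E[M_tz_i(\tau)],\qquad E[z_i(\tau)z_i(t)]=\sqrt{\delta_i(\tau)/\delta_i(t)} .
\end{equation}
For the second identity, note that $\sqrt{\delta_i(t)}z_i(t)$ is $M_t^i$ plus a combination of lower coordinates, and that $z_i(\tau)$ is orthogonal to those coordinates.

Define $\varrho\in(0,1)$ by $2n(1-\varrho)=s^{-4}$, and put $r=s-1/s$. For each $i$ and $j\ge0$, let $\tau_{ij}$ be the first time in $[0,T]$, if any, at which $\delta_i=\varrho^{-2j}\delta_i(0)$. Use the finitely many cuts $(\tau_{ij},a_i(\tau_{ij})^\top)$.

For fixed $i$, the variables $z_i(\tau_{ij})$ have Gram matrix $(\varrho^{|j-l|})$, whose operator norm is at most $2/(1-\varrho)$. Thus, by \eqref{ou}, for $u\in\mathbb R^n$,
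\[
\sum_{j:\tau_{ij}\le t}(a_i(\tau_{ij})^\top u)^2=\sum_{j:\tau_{ij}\le t}\big(E[u^\top M_t\,z_i(\tau_{ij})]\big)^2\le\frac2{1-\varrho}\|u\|_{\Sigma_t}^2 .
\]
Summing over $i$ gives
\begin{equation}\label{bessel}
\mathcal I_t\le(1+4n^2s^4\iota)\Sigma_t\qquad\text{for all }t .
\end{equation}

To check \eqref{cover}, let $\sigma_i$ be the last $\tau_{ij}$ in $[0,t]$, and let $A(t)$ be the matrix with rows $a_i(\sigma_i)^\top$. By \eqref{ou}, $E(z_i(t)-z_i(\sigma_i))^2\le2(1-\varrho)$. Hence
\[
|(a_i(t)-a_i(\sigma_i))^\top u|\le\sqrt{2(1-\varrho)}\,\|u\|_{\Sigma_t},\qquad\text{so}\qquad\|A(t)u\|\ge(1-s^{-2})\|u\|_{\Sigma_t}.
\]
For the $n$ current cuts take the columns of $A(t)^{-1}$ as the matrices $B(t)$, and for the other cuts take zero. Then \eqref{cover} holds with $\lambda=\sqrt n\,r/(1-s^{-2})=s\sqrt n$.

Here $\iota\le11s^2\,\mathbb P(|N_1|>s-3/s)\le11e^3s^2e^{-s^2/2}$. By Lemma \ref{cuts} and \eqref{bessel},
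\[
\big(1+44e^3n^2s^6e^{-s^2/2}\big)V(s\sqrt n\,\mu)\ge\int\tr(H_tY_t\Sigma_t^{-1}Y_t^\top H_t^\top)\,\nu(dt).
\]
As $\varepsilon\downarrow0$, the right side increases to $W(\mu)$. \qed

\subsection{Sharpness in higher dimension}

Let $\Lambda_n(\lambda)$ be the supremum of $W(\mu)/V(\lambda\mu)$ over all systems with an $n$-dimensional signal, all horizons and all $\mu$, for the loss in \eqref{prob}. Theorem \ref{scalar} shows that $\Lambda_1(\lambda)\le1$ exactly when $\lambda\ge\pi$. Write $\kl(\alpha,\alpha')$ for the relative entropy between Bernoulli laws with means $\alpha$ and $\alpha'$.

\begin{lemma}\label{example}
Let $k=n-1\ge1$, $\lambda,\rho>0$ and $0<p<1$. Put
\[
\alpha=\mathbb P(\sqrt p\,\|N_k\|>\rho),\qquad\alpha'=\mathbb P(\sqrt{1-p}\,\|N_k\|>\lambda+2\rho).
\]
If $\alpha<\alpha'$, then $\Lambda_n(\lambda)\ge1+2p\kl(\alpha,\alpha')/k$.
\end{lemma}

\pf \emph{A static problem.} Choose a finite set $\mathcal N$ of unit vectors in $\mathbb R^k$ with $\max_{a\in\mathcal N}|a^\top u|\ge\lambda\|u\|/(\lambda+\rho)$ for all $u$. Let $X\sim N(0,I_k)$, and let $\eta\in[-\lambda,\lambda]^{\mathcal N}$ have an arbitrary joint law with $X$. We observe
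\[
b=(a^\top X+\eta_a)_{a\in\mathcal N},\qquad\hat X=(1-p)X+\sqrt{p(1-p)}\,N_k,
\]
where $N_k$ is independent of $(X,\eta)$. Then $\hat X\sim N(0,(1-p)I)$, and $X-\hat X\sim N(0,pI)$ is independent of $\hat X$.

The vector $X$ lies in the convex set $D_b=\{u:|a^\top u-b_a|\le\lambda\text{ for all }a\}$, whose diameter is at most $2(\lambda+\rho)$. Let $D$ be the closed $\rho$-neighbourhood of $D_b$. The event $\{\hat X\notin D\}$ has probability at most $\alpha$. The set $(D-D)/2$ lies in the centred ball of radius $\lambda+2\rho$. By symmetry and log-concavity, its measure under a centred Gaussian law is at least that of $D$. So under the product of the laws of $\hat X$ and $b$, the same event has probability at least $\alpha'$. By data processing, the mutual information of $\hat X$ and $b$ is at least $\kl(\alpha,\alpha')$.

The conditional density of $\hat X$ given $b$, relative to its unconditional law, is
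\[
h_b(u)=E\big[p^{-k/2}\exp\big(\|X\|^2/2-\|X-u\|^2/(2p)\big)\,\big|\,b\big].
\]
Differentiation gives $E[X|\hat X,b]=\hat X+p\nabla\log h_b(\hat X)$. By the logarithmic Sobolev inequality in Theorem \ref{A3},
\[
E\|X-E[X|\hat X,b]\|^2=kp-p^2E\|\nabla\log h_b(\hat X)\|^2\le kp-2p^2\kl(\alpha,\alpha')=:V_0 .
\]
The possible laws of $(X,\eta)$ form a convex, weakly compact set. The risk of a bounded Lipschitz estimator is affine and continuous on this set, and such estimators are dense in $L^2$. By Theorem \ref{A4}, for each $\delta>0$ there is a bounded Lipschitz function of $(b,\hat X)$ whose risk is at most $V_0+\delta$ for every law.

\emph{Embedding.} Take $T=3$, the signal $(X_t,y_t)\in\mathbb R^k\times\mathbb R$ and $\mu=(0,\dots,0,1)$. With independent standard Brownian motions, let
\begin{align*}
dX_t&=\sqrt{q_t}\,dw^1_t,&dy_t&=(a_t^\top X_t+\theta_t)dt+\sqrt\varepsilon\,dw_t^0,\\
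dm^1_t&=\gamma_tX_tdt+dv^1_t,&dm_t^0&=y_tdt+\sqrt\varepsilon\,dv_t^0 .
\end{align*}
The continuous coefficients are chosen as follows.
\begin{itemize}
\item $q>0$, $\int_0^3q=1$ and $\int_1^3q\le\varepsilon$.
\item $a_t$ vanishes outside $[1,2]$, has norm at most $1$, and equals each $a\in\mathcal N$ on some interval $I_a$.
\item $\gamma$ is supported in $[2,3]$, and $\int\gamma^2=(1-p)/p$.
\end{itemize}
Only $q$ depends on $\varepsilon$ among these three functions.

The drift $\theta_t=-a_t^\top X_t$ defines a model in $\mathcal Q(\mu)$ in which $m^0$ is independent of $(X,m^1)$. The classical Riccati equation and Theorem \ref{upper} then give $\liminf_{\varepsilon\to0}W(\mu)\ge kp$.

Now consider any model in $\mathcal P(\lambda\mu)$. Choose smooth probability densities $\varphi_a$ supported in $I_a$. Up to errors $O(\sqrt\varepsilon)$ in $L^2$, uniformly in the model,
\[
-\int\varphi_a'\,dm^0=a^\top X_3+\int\varphi_a\theta\,dt,\qquad p\int\gamma\,dm^1=(1-p)X_3+p\int\gamma\,dv^1 .
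\]
The right sides are an instance of the static problem, since $\int\gamma\,dv^1$ is independent of $X_3$ and of the past at time $2$. Apply the Lipschitz estimator to the left sides. Estimate $y_3$ by $(m_3^0-m^0_{3-\sqrt\varepsilon})/\sqrt\varepsilon$, whose error tends to zero uniformly in $L^2$. This gives $\limsup_{\varepsilon\to0}V(\lambda\mu)\le V_0+\delta$. Let $\delta\to0$ and compare with $kp$. \qed

\begin{theorem}\label{sharp}
(a) For each $n\ge2$ we have $\Lambda_n(\lambda)>1$ for all $\lambda>0$, and
\[
\lim_{\lambda\to\infty}\lambda^{-2}\log(\Lambda_n(\lambda)-1)=-\tfrac12 .
\]
(b) As $n\to\infty$, $\Lambda_n(s\sqrt n)\to1$ if $s>1$, whereas $\liminf\Lambda_n(s\sqrt n)>1$ if $0<s<1$.
\end{theorem}

\pf All the upper bounds follow from Theorem \ref{general}(a). For the lower bounds we apply Lemma \ref{example}.

(a) Take $\rho=1$. For fixed $\lambda$ we have $\alpha<\alpha'$ once $p$ is small, so $\Lambda_n(\lambda)>1$. As $\lambda\to\infty$, take $p=\lambda^{-4}$. Then $\alpha'=\exp(-(\frac12+o(1))\lambda^2)$ and $\alpha=o(\alpha')$. The claim follows from $\kl(\alpha,\alpha')\ge(\sqrt{\alpha'}-\sqrt\alpha)^2$.

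(b) For $s<1$, fix $p$ with $s+4\sqrt p<\sqrt{1-p}$, and take $\rho=2\sqrt{pk}$. Then $\alpha\to0$. The Chernoff bound for $\|N_k\|^2$ gives $1-\alpha'\le e^{-ck}$ for some $c>0$ and all large $k$. Hence $\kl(\alpha,\alpha')\ge(1-\alpha)ck-\log2$, and the claim follows. \qed

We finish with the cost of ambiguity. Note that $V(0)=W(0)$ is the classical Kalman--Bucy risk.

\begin{corollary}\label{excess}
Suppose that $W(\mu)>W(0)>0$, and put $\eta=W(\mu)/W(0)-1$. The filter \eqref{filter} satisfies
\[
\sup_{\mathbb M\in\mathcal P(\mu)}\mathcal R(H\hat x,\mathbb M)-V(0)\le W(\mu)-W(0)\le D\,(V(\mu)-V(0)).
\]
One can take $D=\pi^2$ if $n=1$, $D=c(k+\log(2+1/\eta))$ for a terminal loss of rank $k$, and $D=cn\log(2n+1/\eta)$ for an arbitrary loss. Here $c$ is an absolute constant.
\end{corollary}

\pf The first inequality is Theorem \ref{upper}. For $\lambda\ge1$, mix the model $\mathbb M^*$ from its proof, with weight $\lambda^{-2}$, and the model $\theta=0$. The mixture belongs to $\mathcal Q(\mu/\lambda)$, so
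\[
W(\mu/\lambda)\ge W(0)(1+\eta/\lambda^2).
\]
For $n=1$ take $\lambda=\pi$ and apply Theorem \ref{scalar}. In the other two cases take $\lambda^2=D/2$. If $c$ is large enough, Theorem \ref{general} gives $V(\mu)\ge W(\mu/\lambda)/(1+\Delta)$ with $\Delta\le\min(1,\eta)/(4\lambda^2)$. Hence $V(\mu)\ge W(0)(1+\eta/(2\lambda^2))$. \qed

\section{Appendix}

The proofs rely on the following classical results.

\begin{theorem}\label{A1}
(i) (Bobkov \cite{Bobkov}) A density that is positive and continuous on an open interval, and zero outside it, is log-concave if and only if its composition with its quantile function is concave on $(0,1)$.

(ii) (Pr\'ekopa \cite{Prekopa}) Convolutions of log-concave densities are log-concave. A measure $\gamma$ with a log-concave density satisfies $\gamma((A+B)/2)^2\ge\gamma(A)\gamma(B)$ for convex sets $A$ and $B$.

(iii) (Stam \cite{Stam}) For independent real variables, $\mathcal J(X+Y)^{-1}\ge\mathcal J(X)^{-1}+\mathcal J(Y)^{-1}$. Also $\operatorname{Var}(X)\ge\mathcal J(X)^{-1}$.
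\end{theorem}

\begin{theorem}[Bickel \cite{Bickel}, Levit \cite{Levit}]\label{A2}
The minimax mean square risk for estimating $\vartheta\in[-\mu,\mu]$ from $\vartheta+N_1$ is $1-\pi^2\mu^{-2}+o(\mu^{-2})$ as $\mu\to\infty$. It is attained by the Bayes estimator for a prior on $[-\mu,\mu]$.
\end{theorem}

That estimator is Lipschitz, since its derivative is a posterior variance and so lies in $[0,\mu^2]$.

\begin{theorem}\label{A3}
(i) For $a\ge0$ we have $\mathbb P(\|N_d\|>\sqrt d+a)\le e^{-a^2/2}$ and $\mathbb P(|N_1|>a)\le e^{-a^2/2}$.

(ii) (Gross \cite{Gross}) If $h$ is a smooth positive probability density with respect to $\gamma=N(0,\sigma^2I)$, then $\int h\log h\,d\gamma\le\frac{\sigma^2}2\int h\|\nabla\log h\|^2d\gamma$.
\end{theorem}

\begin{theorem}[Fan \cite{Fan}]\label{A4}
Let $\mathcal X$ be a convex set and $\mathcal Y$ a compact convex subset of a Hausdorff topological vector space. If a real function $\phi(x,y)$ is convex in $x$, and concave and upper semicontinuous in $y$, then $\inf_x\max_y\phi=\max_y\inf_x\phi$.
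\end{theorem}

\end{document}
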